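# The Price of Rebalancing Flow List Computations on Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost function of a two-terminal series-parallel network is given by an expression in two flow list operators, whose depth can be linear in the number $m$ of edges. We ask how accurately a shallow expression in the same operators can compute it. The expression may have any size and any positive scale factors, but it must be chosen before the capacities and costs are known. We assume zero lower bounds and nonnegative costs.

For fixed $K\ge1$, the worst-case depth needed to obtain the cost of every flow value within a factor $K$ is $\Theta(m^{1/h})$, where $h=1+\lfloor\log_2K\rfloor$. At depth $k\log_2m$, the best worst-case factor is $m^{(1-o(1))/\log_2k}$, as $k\to\infty$ with $k=m^{o(1)}$. In particular, logarithmic depth forces a polynomial error. For uncapacitated costs $c_ex^q$ with $q>1$, which include electrical networks, the best factor is $m^{\Theta(\min\{1,q-1\}/\log k)}$ for $64\le k\le m^{1/52}$.

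## 1 Introduction

Let $G$ be a directed two-terminal series-parallel network with edge set $E$, given by its decomposition tree. Each edge $e$ has a *cost function* $f_e:[0,\infty)\to[0,\infty]$, which is convex and lower semicontinuous with $f_e(0)=0$. A piecewise linear cost function is stored as a *flow list* of (capacity, unit cost) pairs. We single out two classes.

- *Linear costs:* each edge has one pair $(u_e,c_e)$, with $0\le u_e\le\infty$ and $c_e\ge0$. This is the ordinary min-cost flow problem.
- *Power costs:* $f_e(x)=c_ex^q$, with $c_e>0$ and a common exponent $q>1$.

The minimum cost $F_G(x)$ of a flow of value $x$ is obtained by evaluating the tree with the series and parallel operators
$$(f\odot_s f')(x)=f(x)+f'(x),\qquad (f\odot_p f')(x)=\min_{0\le y\le x}\{f(y)+f'(x-y)\}.$$

An *expression* $H$ over $G$ is any tree of these operators in which each leaf $g$ has a label $\lambda(g)\in E$ and weights $a_g,b_g>0$. Labels may repeat. The leaf stands for
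$$f_g(x)=a_gb_g\,f_{\lambda(g)}(x/a_g),$$
so capacities are multiplied by $a_g$ and unit costs by $b_g$. We write $F_H$ for the value of $H$, and $H_e$ for the set of leaves labelled $e$.

We say that $H$ has *distortion at most $K$* on a class of costs if
$$F_G(x)\le F_H(x)\le K\,F_G(x)$$
for all $x\geq 0$ and all edge costs in the class. An error in both directions can be put in this form by rescaling the $b_g$. Our problem is to find the least distortion possible at a given depth. All logarithms are to base 2.

### 1.1 Previous Work

Booth and Tarjan [5] introduced flow lists and used them to compute $F_G$ in $O(m\log m)$ time. Jain and Chandrasekharan [11] proposed a parallel algorithm based on tree contraction [1]. It summarizes a contracted part of the tree by two flow lists, and it rests on the law [11, Lemma 2.2(3)]
$$A\odot_p(B\odot_sB')=(A\odot_pB)\odot_s(A\odot_pB').\tag{1}$$

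This law holds for maximum flow values, but it fails for costs. Take $A=(1,1)$ and $B=B'=(1,0)$. Two units of flow cost 1 on the left and 2 on the right. The two sides never differ by more than a factor of two, however. One may therefore hope that another contraction order, or a weighted average of many orders, gives a good approximation. We know of no earlier study of this possibility.

Exact rebalancing of Boolean and arithmetic formulas goes back to Spira [15] and Brent [6]. Bshouty, Cleve and Eberly [7] and Bonet and Buss [4] achieved size $m^{1+\epsilon}$ at depth $2^{O(1/\epsilon)}\log m$; see [10] for later work. Our upper bound adapts their way of splitting a tree. Commentz-Walter [8] proved a size-depth lower bound for alternating AND-OR paths, the Boolean form of the ladders used below. Size bounds do not settle our question, because size is unrestricted here and many lightly weighted copies of an edge may cause little error.

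Our lower bounds use a randomized form of the Karchmer–Wigderson correspondence between formulas and protocols [12], under which distortion limits the loss of privacy. Kushilevitz [13] characterized perfectly private two-party computation. Ada et al. [2] proved trade-offs between privacy and communicated bits for Vickrey auctions, which closely resemble a single ladder. We need to bound rounds, with messages of any length, over many nested ladders. We add up information over independent coordinates as in [3], and we borrow a standard hard distribution for comparing integers (see [16]).

### 1.2 Discussion of the Results

The following statements concern the worst case over networks with at most $m$ edges. Theorem 2.8 gives their precise form.

- **Constant distortion.** On linear costs, the depth needed changes its order exactly when $K$ reaches a power of two. Every fixed $K<2$ needs depth $\Theta(m)$, every fixed $K\in[2,4)$ needs $\Theta(\sqrt m)$, and so on.
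- **Small depth.** On linear costs, depth $k\log m$ permits distortion $m^{1/\log k}$ for $64\le k\le m$. The constant 1 in the exponent is asymptotically optimal for large $k=m^{o(1)}$.
- **Power costs.** For $64\le k\le m^{1/52}$, the optimal exponent is of order $\min\{1,q-1\}/\log k$. So the obstruction persists without capacities, and it fades as the problem approaches shortest paths at $q=1$.

The upper bounds use binary nodes, and the lower bounds allow any fan-in. Scaling commutes with both operators. Hence any fixed program of operators and scalings unfolds into an expression of no greater depth, and the lower bounds apply to it regardless of its number of processors. They do not apply to algorithms that branch on the data or use other representations, and they do not exclude an NC algorithm for min-cost flow on these networks.

## 2 Rebalancing Series-Parallel Networks

### 2.1 An Approximate Shunt

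Both operators are monotone, and multiplying both arguments by a positive constant multiplies the result by it. Let $\mathbf 0$ be the zero function and $\emptyset$ the empty flow list. Each of these is neutral for one operator and absorbing for the other, so they can be simplified away.

A *context* $Q[z]$ is a decomposition tree with a distinguished leaf, the *hole*, which has cost function $z$. The subtrees hanging off the path from the root to the hole are *series siblings* or *parallel siblings*, according to the type of their parent. Define:

- $Q_p$, the parallel composition of the parallel siblings, and $Q_s=Q[\mathbf 0]$;
- $Q'_s$, the series composition of the series siblings, and $Q'_p=Q[\emptyset]$;
- $Q^{(c)}$, the context with every cost except that of the hole multiplied by $c$.

**Lemma 2.1** *For all cost functions,*
$$Q[z]\le(z\odot_pQ_p)\odot_sQ_s\le Q^{(2)}[z].$$
*For power costs,*
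$$Q^{(2^{1-q})}[z]\le(z\odot_sQ'_s)\odot_pQ'_p\le Q[z].$$

**Proof:** First, (1) holds with $\le$. Suppose that optimal flows on its right side send $y$ through $B$ and $y'$ through $B'$, say with $y\le y'$. Sending $y$ through $B\odot_sB'$ on the left costs at most $(A\odot_pB)(x)+B'(y')$, which is at most the right side.

The first inequality now follows by induction from the hole upward. A series sibling joins $Q_s$, and a parallel sibling is distributed over both factors.

For the second inequality, take a flow of value $x$ in $Q[z]$. The amounts through the hole and the parallel siblings sum to $x$, so they form a flow of $z\odot_pQ_p$. The whole flow is also a flow of $Q_s$. Together these pay for the hole once and for everything else at most twice.

For power costs, every sibling has a cost function of the form $Rx^q$. The flows of $Q[z]$ are exactly the sums of a flow of $Q[\emptyset]$ and a flow through the hole and the series siblings. Only the series siblings carry both parts. The claim follows from $2^{1-q}(x+y)^q\le x^q+y^q\le(x+y)^q$. ♣

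**Theorem 2.2** *Let $G$ have at most $m$ edges and let $h\ge1$ be an integer. There is a binary expression of depth at most $3h\,m^{1/h}$ with distortion at most $2^{h-1}$ on all cost functions. For each $q>1$, there is also one within the same depth with distortion at most $2^{(q-1)(h-1)}$ on power costs.*

**Proof:** Put $w=\lceil m^{1/h}\rceil$. Keeping $w$ fixed, we show by induction on $h$ that depth $3h(w-1)$ suffices for trees with at most $w^h$ leaves. For $h=1$, use the tree itself.

For $h>1$, let $M=w^{h-1}$. The *rank* of a node with $n$ leaves below it is $\lceil n/M\rceil$, which is at most $w$. Starting at the root, process a node $v$ of rank at least 2 as follows.

Descend through nodes of the same rank to a node whose two subtrees $T_1,T_2$ both have smaller rank, and let $\odot$ be its operator. The context $Q$ between $v$ and this node has fewer than $M$ leaves besides the hole. Replace the subtree at $v$ by
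$$((T_1\odot T_2)\odot_pQ_p)\odot_sQ_s,$$
and process the roots of $T_1$ and $T_2$ in the same way.

The result is a skeleton of depth at most $3(w-1)$, whose inputs are decomposition trees with at most $M$ leaves. Its total distortion is at most 2. Indeed, if the value $z$ in a hole has been replaced by $z'$ with $z\le z'\le2z$, then Lemma 2.1 gives
$$Q[z]\le(z'\odot_pQ_p)\odot_sQ_s\le Q^{(2)}[2z]=2Q[z].$$
Now apply the induction hypothesis to each input of the skeleton. This loses a further factor of at most $2^{h-2}$.

For power costs, use the second replacement of Lemma 2.1 throughout. The same argument gives $2^{(1-q)(h-1)}F_G\le F_H\le F_G$, and we rescale the $b_g$. ♣

### 2.2 Expressions as Protocols

A *unit flow* on $H$ is a nonnegative function $\phi$ on the nodes of its tree. It equals 1 at the root, is copied to the children of a series node, and is divided among the children of a parallel node. A *unit tension* $\psi$ is defined in the same way with series and parallel exchanged.

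For $y\geq0$, let $f^*(y)=\sup_{x\ge0}(xy-f(x))$. Conjugation reverses inequalities and exchanges the two operators. Here we use the fact that the conjugate of a sum of closed proper convex functions, whose domains share an interior point, is the infimal convolution of their conjugates [14, Theorem 16.4]. It applies once cost functions are extended by zero to $x<0$. Thus
$$F_H(1)=\min_\phi\sum_gf_g(\phi(g)),\qquad F_H^*(1)=\min_\psi\sum_gf_g^*(\psi(g)),\tag{2}$$
and likewise for $G$.

Consider two players on the tree of $G$. Alice selects a child of every parallel node, which determines a source-sink path $P$. Bob selects a child of every series node, which determines a cut $C$. Following both selections from the root traces the *route*, which ends at the unique edge of $P\cap C$.

A *protocol* on $H$ consists of a unit flow $\phi_P$ for each $P$ and a unit tension $\psi_C$ for each $C$. We require $\phi_P$ to vanish on leaves labelled outside $P$, and $\psi_C$ on leaves labelled outside $C$.

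The product $\phi_P\psi_C$ is divided among the children of every node. It therefore defines a random *walk* down $H$ that visits a node $\pi$ with probability $\phi_P(\pi)\psi_C(\pi)$. The walk ends at a leaf $\Pi$ labelled by the edge of $P\cap C$. Routes always lie in the tree of $G$, and walks in $H$.

We obtain protocols from the following observation.

**Separation.** Let $w_e$ be continuous convex functions on a nonempty compact convex set $\Omega$, and let $z_e$ be numbers. Suppose that $\min_\Omega\sum c_ew_e\le\sum c_ez_e$ for every positive vector $c$. Then some point of $\Omega$ has $w_e\le z_e$ for all $e$.

Otherwise a hyperplane would strictly separate $z$ from the closed convex set of vectors dominating some $w(\omega)$. Its normal would be nonnegative, and could be perturbed to be positive.

**The hard networks.** Let $G_{\ell,0}$ be a single edge, and let
$$G_{\ell,h}=X_1\odot_p\Big(Y_1\odot_s\big(X_2\odot_p(Y_2\odot_s\cdots(X_\ell\odot_p(Y_\ell\odot_sT))\cdots)\big)\Big),$$
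where the $X_i$, the $Y_j$ and the *tail* $T$ are disjoint copies of $G_{\ell,h-1}$. This network has $(2\ell+1)^h$ edges.

The displayed operator nodes $p_1,s_1,\dots,p_\ell,s_\ell$ form the *ladder* of level 1, and the copies contain the ladders of levels $2,\dots,h$. At $p_i$, Alice either *exits* to $X_i$ or *continues*. At $s_j$, Bob either exits to $Y_j$ or continues.

We use standard facts about mutual information $I$ and Kullback–Leibler divergence [9]. We write $\operatorname{ent}$ for the binary entropy function.

### 2.3 The Lower Bound for Linear Costs

**Lemma 2.3** *Let $H$ have distortion at most $K$ on linear costs, and let $E_0\subseteq E$. There is a protocol on $H$ with the following properties.*

1. *If $P$ and $P'$ meet $C$ in the same edge $e\notin E_0$, then $\phi_P(\pi)=\phi_{P'}(\pi)$ at every node with $\psi_C(\pi)>0$.*
2. *If $P$ is fixed and a random cut $C$ always meets $P$ in the same edge $e\in E_0$, then $I(C;\Pi)\le\log K$.*

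**Proof:** Given $P$, assign $(1,c_e)$ to its edges and capacity zero to all others. Then $F_H(1)\le K\sum_{e\in P}c_e$ for all positive $c$. By (2) and separation, there is a unit flow $\phi_P$ with the required support such that
$$\phi_P(g)\le a_g\ \text{ for all leaves } g,\qquad\sum_{g\in H_e}b_g\phi_P(g)\le K\ \text{ for all } e.$$

Given $C$, assign $(\infty,1)$ to the edges of $C\cap E_0$, assign $(u_e,0)$ to those of $C\setminus E_0$, and assign $\mathbf 0$ to the rest. Then $F_H^*(1)\le F_G^*(1)\le\sum_{e\in C\setminus E_0}u_e$ for all positive $u$.

For a leaf of the first kind, $f_g^*$ is zero up to $b_g$ and infinite beyond. For the second kind, $f_g^*(y)=a_gu_ey$. For the third, $f_g^*$ is finite only at zero. So (2) and separation give a unit tension $\psi_C$ with the required support such that
$$\psi_C(g)\le b_g\ \text{ if }\lambda(g)\in E_0,\qquad\sum_{g\in H_e}a_g\psi_C(g)\le1\ \text{ if }e\notin E_0.$$

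In case 1, we have
$$1=\sum_{g\in H_e}\phi_P(g)\psi_C(g)\le\sum_{g\in H_e}a_g\psi_C(g)\le1.$$
Equality holds term by term. The walk therefore has the same law for $P$ and $P'$, which proves the claim.

In case 2, the law of $\Pi$ given $C$ is bounded by the measure $b_g\phi_P(g)$ on $H_e$. This measure does not depend on $C$ and has mass at most $K$. Each conditional law thus has divergence at most $\log K$ from one fixed distribution, and this bounds $I(C;\Pi)$. ♣

The first property says that Alice reveals nothing beyond certain outcomes. We show that in a short protocol Bob must then reveal almost one bit per level.

**Theorem 2.4** *Let an expression of depth $D$ over $G_{\ell,h}$ have distortion at most $K$ on linear costs. If $\delta=\sqrt{(2D/h+4)/\ell}$ is at most $1/2$, then*
$$\log K\ge h\,(1-\operatorname{ent}(\delta)).$$

**Proof:** The proof has three parts.

*(1) The inputs.* For $\mathbf i\in\{1,\dots,\ell\}^h$, let Alice exit at $p_{i_1}$ in the first ladder, at $p_{i_2}$ in the ladder so entered, and so on. She continues at every other node. These exits lead to an edge $e(\mathbf i)$, and we let $E_0$ be the set of all such edges. For $\mathbf j\in\{1,\dots,\ell,\infty\}^h$, let Bob exit only at $s_{j_r}$ in every ladder of level $r$, where $\infty$ means no exit.

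If $\mathbf j\ge\mathbf i$ coordinatewise, the route ends at $e(\mathbf i)$. Otherwise, let $r$ be the first level with $j_r<i_r$. The route enters $Y_{j_r}$ and ends at an edge outside $E_0$. That edge depends only on $\mathbf j$, $r$ and $i_1,\dots,i_{r-1}$.

Take the protocol of Lemma 2.3. Choose $\mathbf i$ and $\beta\in\{0,1\}^h$ uniformly and independently. Put $j_r=i_r$ if $\beta_r=0$, and $j_r=\infty$ otherwise. Property 2 gives
$$I(\beta;\Pi\mid\mathbf i)\le\log K.\tag{3}$$

*(2) Guessing $\beta$.* For a node $\pi$ of $H$, let
$$\mu_r(\pi)=\min\{j'_r:\psi_{\mathbf j'}(\pi)>0\},$$
where an empty minimum is $\infty$. Along a walk, $\mu_r$ is nondecreasing and changes only on leaving a series node.

If $\psi_{\mathbf j'}(\Pi)>0$, then $\Pi$ is also a possible outcome for $(\mathbf i,\mathbf j')$, so $\mathbf j'\ge\mathbf i$. Hence $\mu_r(\Pi)\ge i_r$, with equality when $\beta_r=0$. We guess $\beta_r=0$ exactly when equality holds. The guess can be wrong only if $\beta_r=1$.

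*(3) Counting wrong guesses.* Say that level $r$ is *cleared* at $\pi$ for $\mathbf i$ if $\mu_{r'}(\pi)\ge i_{r'}$ for all $r'\le r$. We claim:

> If level $r$ is not cleared at $\pi$, then raising $i_r$ does not change $\phi_{\mathbf i}(\pi)$.

Indeed, some $\mathbf j'$ with $\psi_{\mathbf j'}(\pi)>0$ first falls below $\mathbf i$ at a level at most $r$. Raising $i_r$ changes neither that level nor the earlier coordinates. The common edge stays the same and lies outside $E_0$, so property 1 applies.

Fix $\beta$. Call $(\mathbf i,r,\pi)$ *critical* if $\beta_r=1$, $\mu_r(\pi)=i_r$, and level $r$ is cleared at $\pi$ but at no proper ancestor. All levels are cleared at $\Pi$. So a wrong guess at level $r$ implies that the walk visits a node $\pi$ for which $(\mathbf i,r,\pi)$ is critical.

Given a critical triple, let $\mathbf i'$ be any of the $\ell-i_r$ inputs obtained by raising $i_r$. Either $\pi$ is the root, or its parent is a series node at which level $r$ is not cleared. In both cases $\phi_{\mathbf i'}(\pi)=\phi_{\mathbf i}(\pi)$. Bob's input is unchanged because $\beta_r=1$. Hence the walk visits $\pi$ with the same probability under $\mathbf i'$ as under $\mathbf i$.

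The pair $(\mathbf i',\pi)$ determines the triple: $r$ is the first level not cleared at $\pi$ for $\mathbf i'$, and $i_r=\mu_r(\pi)$. Since a walk visits at most $D+1$ nodes,
$$\mathbb E\sum_{r\text{ wrong}}(\ell-i_r)\le D+1.$$

Now average over $\beta$, and let $\varepsilon$ be the probability of a wrong guess at a uniformly random level. The number $\ell-i_r$ is uniform on $\{0,\dots,\ell-1\}$. So the left side is at least
$$h\int_0^\varepsilon\lfloor\ell x\rfloor\,dx\ge h(\ell\varepsilon^2/2-1).$$
It follows that $\varepsilon\le\delta$. Independence of the $\beta_r$, Fano's inequality and concavity give $I(\beta;\Pi\mid\mathbf i)\ge h(1-\operatorname{ent}(\varepsilon))$. Together with (3), this proves the theorem. ♣

### 2.4 The Lower Bound for Power Costs

Without capacities, neither player need be perfectly private, and a different argument is required. Put $\chi=\min\{1,q-1\}$.

**Lemma 2.5** *Let $H$ have distortion at most $K$ on power costs. There is a protocol on $H$ such that $\chi\, I(P,C;\Pi)\le\log K$ whenever $P$ and $C$ are independent and always meet in the same edge.*

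**Proof:** Let $\rho_g=a_g^{1-q}b_g$ and $\nu=1/(q-1)$. Then $f_g(x)=\rho_gc_{\lambda(g)}x^q$. Write $F_G(x)=R_Gx^q$ and $F_H(x)=R_Hx^q$. Up to a factor depending only on $q$, the conjugate of $Rx^q$ is $R^{-\nu}y^{1+\nu}$. Applying (2) to $G$ gives
$$R_H\le KR_G\le K\sum_{e\in P}c_e,\qquad R_H^{-\nu}\le R_G^{-\nu}\le\sum_{e\in C}c_e^{-\nu}.$$
By (2) for $H$ and separation, there are $\phi_P$ and $\psi_C$ such that, for every $e$,
$$\sum_{g\in H_e}\rho_g\phi_P(g)^q\le K\cdot\mathbf 1[e\in P],\qquad\sum_{g\in H_e}\rho_g^{-\nu}\psi_C(g)^{1+\nu}\le\mathbf 1[e\in C].$$
These form a protocol.

Let $\bar\phi=\mathbb E\phi_P$ and $\bar\psi=\mathbb E\psi_C$. The law of $\Pi$ is $\phi_P\bar\psi$ given $P$, is $\bar\phi\psi_C$ given $C$, and is $\bar\phi\bar\psi$ overall. Evaluating all functions at $\Pi$, we obtain
$$I(P;\Pi)=\mathbb E\log(\phi_P/\bar\phi),\qquad I(C;\Pi)=\mathbb E\log(\psi_C/\bar\psi),$$
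and these two quantities sum to $I(P,C;\Pi)$. Since $\Pi$ lies in one set $H_e$, Jensen's inequality gives
$$\mathbb E\log\frac{\rho\,\phi_P^{\,q-1}}{\bar\psi}\le\log K,\qquad\mathbb E\log\frac{\rho^{-\nu}\psi_C^{\,\nu}}{\bar\phi}\le0.$$
Adding $q-1$ times the second inequality to the first yields $(q-1)I(P;\Pi)+I(C;\Pi)\le\log K$. ♣

Let $\ell=2^n$, and identify the positions $1,\dots,\ell$ with $n$-bit strings in lexicographic order. Draw a *random pair* $(i,j)$ as follows. Choose uniformly $r\in\{1,\dots,n\}$, a prefix $\omega$ of length $r-1$, and a bit $\xi$. Let $i$ begin with $\omega,\xi$, and let $j$ begin with $\omega,1-\xi$. All remaining bits are independent and fair. Thus $i\ne j$, and $i<j$ exactly when $\xi=0$.

**Lemma 2.6** *Let $d\ge1$ be an integer and let $n\ge11\log(2d+1)$. For any integer-valued functions $\alpha,\alpha'$, the event*
$$\{i<j,\ 1\le\alpha'(j)-\alpha(i)\le d\}\ \cup\ \{j<i,\ 1\le\alpha(i)-\alpha'(j)\le d\}$$
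*has probability at most $3/4$.*

**Proof:** Let $U$ and $V$ be the residues of $\alpha(i)$ and $\alpha'(j)$ modulo $2d+1$. Given $r$, the string $i$ is uniform. The chain rule over its bits gives $I(\xi;U\mid r,\omega)\le\log(2d+1)/n\le1/11$, and the same holds for $V$. As $U$ and $V$ are independent given $(r,\omega,\xi)$, we have $I(\xi;U,V\mid r,\omega)\le2/11$.

Guess $\xi=0$ exactly when $V-U$ is congruent to one of $1,\dots,d$. This guess is correct on the stated event. If that event had probability above $3/4$, Fano's inequality would make the information at least $1-\operatorname{ent}(1/4)>2/11$. ♣

**Theorem 2.7** *Let $\ell=2^n$, with $n$ and $d$ as in Lemma 2.6. If an expression over $G_{\ell,h}$ has depth $D\le dh/128$ and distortion at most $K$ on power costs, then $\log K\ge\chi h/12800$.*

**Proof:** In every ladder, independently draw a random pair $(i,j)$ and *mark* $p_i$ and $s_j$. Let $W$ be the collection of all pairs. Each marked node $v$ receives an independent fair bit $Z_v$, and its owner exits there if $Z_v=1$. The players continue at all other nodes. Let $e$ be the end of the route, and run the protocol of Lemma 2.5.

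Given $W$, conditioning on the route reaching a node fixes the bits of its marked proper ancestors. All other bits remain independent and fair. In particular, $P$ and $C$ are independent given $(W,e)$, so
$$J:=I(Z;\Pi\mid W,e)\le(\log K)/\chi.$$
We show that $J\ge h/12800$. The idea is that a typical ladder either leaks information or occupies many steps of the walk by itself.

We use two facts, in which "given $\pi$" means given that the walk visits $\pi$.

**(a)** Fix $W$ and the values of some bits. Given $\pi$, the two players' bits are independent. The law of one player's bits is unaffected by how the opponent's bits were fixed. This holds because the likelihood is $\phi_P(\pi)\psi_C(\pi)$.

**(b)** Let $\mathcal N$ be an antichain in $H$, and let $S$ be a vector of bits. By data processing,
$$I(S;\Pi)\ge\sum_{\pi\in\mathcal N}\Pr[\pi]\ \mathrm{KL}(S\text{ given }\pi\,\|\,S).$$

*(1) Leaks add up.* Fix $W$ and a ladder $L$, and condition on the route reaching $L$. Let $v$ be its first marked node and $v'$ its second. They have different owners. Let $S$ be the vector of bits in the tail of $L$ that belong to the owner of $v$. Define
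$$I_L=I(Z_{v'};\Pi\mid Z_v=1),\qquad I'_L=I(S;\Pi\mid Z_v=0,\ Z_{v'}=1).$$

For the $r$th ladder on the route, let $V_r$ be $Z_{v'}$ if the route exits at $v$. Let it be $S$ if the route exits at $v'$, and a constant otherwise. Given $(W,e)$, the $V_r$ are disjoint sets of bits off the route, and hence independent. Therefore $J\ge\sum_rI(V_r;\Pi\mid W,e)$.

Let $e_r$ record the route until it leaves its $r$th ladder. Given $(W,e_r)$, the variable $V_r$ is independent of $e$. So $I(V_r;\Pi\mid W,e)\ge I(V_r;\Pi\mid W,e_r)$, and
$$J\ge\mathbb E\sum_{L\text{ on the route}}\left(\tfrac12I_L+\tfrac14I'_L\right).\tag{4}$$

*(2) Disclosure times.* Again fix $W$ and condition on reaching $L$. Write $\Pr_{ab}$ for the law given $Z_v=a$ and $Z_{v'}=b$. Let $\Pi_t$ be the position of the walk after $t$ steps, staying put at a leaf. Define
$$\Lambda(t)=\frac{\Pr_{10}[\Pi_t]}{\Pr_{00}[\Pi_t]},\qquad\Lambda'(t)=\frac{\Pr_{01}[\Pi_t]}{\Pr_{00}[\Pi_t]}.$$
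Under $\Pr_{00}$, these likelihood ratios are nonnegative supermartingales starting at 1. They vanish at the final leaf, because its label determines the route. Let $\tau$ and $\tau'$ be the first times at which they are at most $\theta=1/16$. Both times lie in $\{1,\dots,D\}$.

Let $\phi^i$ be the average of $\phi_P$ when Alice's only exit in $L$ is $p_i$. Let $\phi^\infty$ be the average when she has none. Define $\psi^j$ and $\psi^\infty$ similarly. The ratio belonging to $p_i$ is $\phi^i/\phi^\infty$, which changes only on leaving a parallel node. The ratio belonging to $s_j$ is $\psi^j/\psi^\infty$, which changes only on leaving a series node. Hence $\tau\ne\tau'$.

These averages are defined for all positions, without reference to the pair drawn in $L$. The same is true of the law $\phi^\infty\psi^\infty$ of the walk under $\Pr_{00}$. For a fixed walk, the two times are therefore functions $\alpha(i)$ and $\alpha'(j)$. By Lemma 2.6, on average over the pair drawn in $L$,
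$$\Pr\nolimits_{00}[1\le\tau'-\tau\le d]\le3/4.\tag{5}$$

*(3) Disclosure in the wrong order leaks.* Put $\gamma=1-\operatorname{ent}(1/3)>0.08$. The possible nodes $\pi=\Pi_{\tau'}$ with $\tau'<\tau$ form an antichain. At each of them,
$$\Pr[\pi\mid Z_v=1]\ge\tfrac12\Pr\nolimits_{10}[\pi]\ge\tfrac\theta2\Pr\nolimits_{00}[\pi].$$
By (a), the odds of $Z_{v'}=1$ given $\pi$ and $Z_v=1$ equal $\Lambda'(\tau')\le\theta$. So this bit has divergence at least $\gamma$ from a fair bit. By (b),
$$\Pr\nolimits_{00}[\tau'<\tau]\le2I_L/(\theta\gamma).\tag{6}$$

*(4) Slow disclosure uses up steps.* For a marked node $w$, let $\kappa_w(\pi)$ be the divergence of $Z_w$ from a fair bit, given $W$, $\pi$, and that the route reaches $w$. Call $w$ *exposed* at time $t$ if it lies on the route and $\kappa_w(\Pi_t)\ge\gamma$. Say that $w$ *leads* if it is the deepest exposed node of its owner. At most two nodes lead at any time.

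Fix $\sigma\in\{0,\dots,d-1\}$ and put $t=\tau+\sigma$. We bound the two ways in which $v$ can fail to lead at time $t$.

First, $v$ may not be exposed. By (a), the odds of $Z_v=1$ given $\Pi_t$ are $\Lambda(t)$, so $v$ is exposed whenever $\Lambda(t)\le1/2$. Optional stopping and Markov's inequality give
$$\Pr\nolimits_{00}[v\text{ is not exposed at }t]\le2\theta=1/8.\tag{7}$$

Second, a deeper node of the same owner may be exposed. Under $\Pr_{00}$, any such node lies in the tail of $L$. Let $\Delta(\pi)$ be the divergence of $S$ from uniform, under $\Pr_{00}$ given $\pi$. Fix the opponent's bits, which by (a) does not alter this law. The route then reads coordinates of $S$ adaptively. Given the earlier coordinates read, the one read at $w$ has divergence $\kappa_w(\pi)$, again by (a). The chain rule and data processing give
$$\mathbb E_{00}\Big[\sum_{w\text{ read}}\kappa_w(\pi)\ \Big|\ \pi\Big]\le\Delta(\pi).$$
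So, given $\pi$, such a node is exposed with probability at most $\Delta(\pi)/\gamma$.

The possible nodes $\pi=\Pi_t$ with $t<\tau'$ form an antichain. At each of them $\Pr_{01}[\pi]\ge\theta\Pr_{00}[\pi]$. Since $v'$ belongs to the opponent, the law of $S$ given $\pi$ is the same under $\Pr_{01}$ and $\Pr_{00}$. Thus (b) gives
$$\Pr\nolimits_{00}[t<\tau'\text{ and such a deeper node is exposed at }t]\le I'_L/(\theta\gamma).\tag{8}$$

If $\tau'>\tau+d$, then $t<\tau'\le D$. Combining (5)–(8), on average over the pair drawn in $L$,
$$\Pr\nolimits_{00}[t\le D\text{ and }v\text{ leads at }t]\ge\frac18-\frac{2I_L+I'_L}{\theta\gamma}.$$

*(5) Summing.* There are at most $2D$ pairs $(w,t)$ such that $1\le t\le D$ and $w$ leads at $t$. The route meets $h$ ladders, and reaching a ladder is independent of the pair drawn in it. Each ladder has $Z_v=Z_{v'}=0$ with probability $1/4$. Summing over $\sigma$ and the ladders, and using (4),
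$$2D\ge\frac d4\left(\frac h8-\frac{4J}{\theta\gamma}\right).$$
Since $D\le dh/128$, we obtain $J\ge\theta\gamma h/64\ge h/12800$. ♣

**Remark 1.** Infinite capacities are only a convenience in Section 2.3. For a fixed expression and flow value, sufficiently large finite capacities give the same costs in both $G$ and $H$.

**Remark 2.** Allowing errors in the flow value does not remove the obstruction. Suppose that $F_G(x)\le F_H(x)\le KF_G(Kx)$ whenever the edges carry flow lists of arbitrary length. Flow lists approximate $c_ex^2$ uniformly on any bounded interval. So $H$ has distortion at most $K^3$ on quadratic costs, and Theorem 2.7 applies.

We can now state the main theorem.

**Theorem 2.8** *The following hold in the worst case over two-terminal series-parallel networks with at most $m$ edges.*

1. *For fixed $K\ge1$, the least depth of an expression with distortion at most $K$ on linear costs is $\Theta(m^{1/h})$, where $h=1+\lfloor\log K\rfloor$.*
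2. *For every $\eta>0$ there is $k_0$ such that, for $k_0\le k\le m^{1/k_0}$, the least distortion on linear costs at depth at most $k\log m$ lies between $m^{(1-\eta)/\log k}$ and $m^{1/\log k}$.*
3. *There is an absolute constant $c>0$ such that, for all $q>1$ and all integers $64\le k\le m^{1/52}$, the least distortion on power costs at depth at most $k\log m$ lies between $m^{c\chi/\log k}$ and $m^{\chi/\log k}$, where $\chi=\min\{1,q-1\}$.*

*Statements 1 and 2 also hold for the class of all cost functions.*

**Proof:** *Upper bounds.* For statement 1, apply Theorem 2.2, noting that $2^{h-1}\le K$. For statements 2 and 3, apply it with $h=\lceil\log m/\log k\rceil$. When $64\le k\le m$, the depth is at most $3hk\le k\log m$, and $2^{h-1}\le m^{1/\log k}$.

*Lower bound in 1.* Take $\ell=\lfloor(m^{1/h}-1)/2\rfloor$. Since $\log K<h$, there is $\delta_0\in(0,1/2]$, depending only on $K$, with $h(1-\operatorname{ent}(\delta_0))>\log K$. Theorem 2.4 forces $2D/h+4>\delta_0^2\ell$. Hence $D=\Omega(m^{1/h})$.

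*Lower bound in 2.* Take $\ell=\lceil k\log^2k\rceil$ and $h=\lfloor\log m/\log(2\ell+1)\rfloor$. As $k_0\to\infty$, we have $h=(1-o(1))\log m/\log k$, uniformly in the stated range. Thus $D/h=O(k\log k)$ and $\delta=O(1/\sqrt{\log k})$. Theorem 2.4 gives $\log K\ge(1-o(1))\log m/\log k$.

*Lower bound in 3.* Take $d=2^{14}k^2$, $n=\lceil11\log(2d+1)\rceil$ and $\ell=2^n$. Then
$$\log(2\ell+1)\le179+22\log k\le52\log k.$$
Let $h=\lfloor\log m/(52\log k)\rfloor$, which is at least $\log m/(104\log k)$. The network $G_{\ell,h}$ has at most $m$ edges, and $dh/128\ge k\log m$. Theorem 2.7 gives the claim with $c=1/(104\cdot12800)$. ♣

## References

[1] K. Abrahamson, N. Dadoun, D. G. Kirkpatrick, and T. Przytycka. A simple parallel tree contraction algorithm. *Journal of Algorithms*, 10:287–302, 1989.

[2] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, and T. Pitassi. The hardness of being private. *ACM Transactions on Computation Theory*, 6(1), 2014.

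[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[4] M. L. Bonet and S. R. Buss. Size-depth tradeoffs for Boolean formulae. *Information Processing Letters*, 49:151–155, 1994.

[5] H. Booth and R. E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms*, 15(3):416–446, 1993.

[6] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

[7] N. H. Bshouty, R. Cleve, and W. Eberly. Size-depth tradeoffs for algebraic formulas. *SIAM Journal on Computing*, 24(4):682–705, 1995.

[8] B. Commentz-Walter. Size-depth tradeoff in monotone Boolean formulae. *Acta Informatica*, 12:227–243, 1979.

[9] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

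[10] H. Fournier, N. Limaye, G. Malod, S. Srinivasan, and S. Tavenas. Towards optimal depth-reductions for algebraic formulas. arXiv:2302.06984, 2023.

[11] A. Jain and N. Chandrasekharan. An efficient parallel algorithm for min-cost flow on directed series-parallel networks. In *Proc. 7th International Parallel Processing Symposium*, 1993.

[12] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2):255–265, 1990.

[13] E. Kushilevitz. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics*, 5(2):273–284, 1992.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii International Conference on System Sciences*, pages 525–527, 1971.

[16] E. Viola. The communication complexity of addition. *Combinatorica*, 35(6):703–747, 2015.
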